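\documentclass[10pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\dd}{\mathrm{d}}

\title{Stochastic gradient descent for McKean-Vlasov SDEs:\\
a short proof of convergence to the stationary set\\
and a counterexample to convergence of the iterates}
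\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We revisit the stochastic gradient descent (SGD) algorithm of Agarwal, Amato, Pagliarani and dos Reis for McKean-Vlasov SDEs with separable coefficients. Their main theorem asserts that the iterates converge almost surely to a stationary point of the loss. We show that this is false as stated, even for smooth bounded coefficients and a polynomial basis. We then give a short, self-contained proof of a corrected statement: almost surely the iterates are bounded, the loss converges, and the cluster points form a connected set of stationary points. The hypotheses are those of the original analysis (a square-integrable initial datum, coefficients with two bounded derivatives, a smooth truncation, a coercive penalty with Lipschitz gradient, and Robbins--Monro learning rates), except that the coefficients may grow linearly. Convergence to a single point is recovered when a cluster point has small loss and lies where truncation and penalty are inactive, and also after a generic quadratic perturbation of the penalty.
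\end{abstract}

\section{Introduction}

In this work, we correct the convergence theorem of Agarwal, Amato, Pagliarani and dos Reis \cite{AAPR} and give a short proof of the corrected statement. These authors approximate a McKean-Vlasov stochastic differential equation (MV-SDE) without simulating interacting particles. They expand the unknown curve $t\mapsto\Eb[\varphi(X_t)]$ in a finite basis, and fit the coefficients by applying SGD to a penalized fixed-point residual $G$. Their main result, \cite[Theorem 3.2]{AAPR}, states that $G$ is differentiable and that the iterates $\ba_m$ satisfy
\begin{equation}\label{eq:claim}
\ba_m\to\ba_\infty\quad\text{and}\quad\nabla G(\ba_\infty)=0\qquad\text{almost surely, for some random variable }\ba_\infty .
\end{equation}

\emph{We do not prove \eqref{eq:claim} under the hypotheses of \cite{AAPR}, because it is false there.} For any polynomial basis of degree $n\ge1$ and any admissible learning rates, Theorem \ref{th:counter} provides smooth bounded coefficients and an open set of initial points from which the iterates do not converge. The error is inherited from \cite[Theorem 1]{PZ}; see Remark \ref{rem:gap}. Only the existence of the limit fails. Theorem \ref{th:main} shows, under the original hypotheses, that $G$ is differentiable and that almost surely the iterates are bounded and all their cluster points are stationary. Corollary \ref{cor:point} restores the limit under additional conditions.

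The argument of \cite{AAPR} has two parts, and we shorten both. The first part identifies $\nabla G$ and proves that it is Lipschitz. It uses Kunita's theorem on differentiable stochastic flows, Krylov's stability estimates, a Lipschitz estimate for the tangent process in the parameter, and exchanges of derivatives and integrals. We estimate the Taylor remainder of the SDE directly, in the classical manner of mean-square differentiation (see \cite[Chapter 2]{Krylov}). One inequality then gives the differentiability of $G$, the unbiasedness of the stochastic gradient and the Lipschitz bound.

The second part invokes the theorem of Bertsekas and Tsitsiklis \cite{BT} to obtain $\nabla G(\ba_m)\to0$. Shorter proofs of such results were given by Orabona \cite{Orabona}, Li and Milzarek \cite{LM}, and Dereich and Kassing \cite{DK}. After a supermartingale step of Robbins--Siegmund type \cite{RS}, they follow the excursions of $|\nabla G(\ba_m)|$ away from zero and control the noise accumulated along each one. For our coercive $G$, the supermartingale step suffices. If $\chi$ is a small bump function supported away from the stationary set, then $G+\chi$ is a Lyapunov function too. Hence $\chi(\ba_m)$ converges, and its limit can only be zero. The resulting fact about SGD is known, and perturbing a Lyapunov function is a familiar device, but we have not seen this proof elsewhere. Beyond standard well-posedness of SDEs and elementary inequalities, Theorem \ref{th:main} needs only the Burkholder--Davis--Gundy inequality, Gronwall's lemma and the convergence of non-negative supermartingales.

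Non-convergent gradient trajectories go back to Curry \cite{Curry}, Palis and de Melo \cite{PdM}, and the ``Mexican hat'' of Absil, Mahony and Andrews \cite{AMA}. Besan\c{c}on and Le \cite[Section 5]{BL} recently treated discrete iterations. We use a variant of these examples. What has to be added is that such a landscape occurs as the loss of an MV-SDE, in the region where truncation and penalty are inactive.

Section \ref{sec:setting} fixes the setting, and Table \ref{tab:notation} collects the notation. Section \ref{sec:sgd} contains the algorithm and the convergence results, and Section \ref{sec:counter} the counterexample. The intermediate results of Section \ref{sec:sgd} and the corollary are proved in the Appendix. No result of \cite{AAPR} is used.

\begin{table}[ht]
\centering
\begin{tabular}{|c|l|}
\hline
\textbf{Notation}&\textbf{Description}\\ \hline
$|\cdot|$, $\langle\cdot,\cdot\rangle$ & Euclidean norm and scalar product\\
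$\|\cdot\|$, $(\cdot,\cdot)_T$ & Norm and scalar product of $L^2([0,T])$\\
$\|\cdot\|_\infty$, $\|\cdot\|_{L^\nu}$ & Supremum norm of a function, $L^\nu$ norm of a random variable\\
$\nabla$ & Gradient or Jacobian\\
$C$ & A finite constant, which may change from line to line\\ \hline
\end{tabular}
\caption{Notation.}\label{tab:notation}
\end{table}

\section{The McKean-Vlasov SDE and its loss function}\label{sec:setting}

Fix $T>0$, a $q$-dimensional Brownian motion $W$ and an independent $\Rb^d$-valued random variable $\xi$. The equation to be approximated is
\[
\dd X_t=\Eb[\varphi(X_t)]\big(\alpha(t,X_t)\,\dd t+\beta(t,X_t)\,\dd W_t\big),\qquad X_0=\xi,
\]
where the measurable maps $\varphi,\alpha,\beta$ take values in $\Rb^K$, $\Rb^{K\times d}$ and $\Rb^{K\times d\times q}$. We write $\sigma=(\alpha,\beta)$ and $\bW_t=(t,W_t)$, so that $\alpha\,\dd t+\beta\,\dd W=\sigma\,\dd\bW$.

\begin{assumption}\label{ass:coef}
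We have $\xi\in L^2$. The maps $\varphi$ and $\sigma(t,\cdot)$ are $C^2$. Their values at the origin, and their first and second derivatives on $\Rb^d$, are bounded by a constant $R$ independent of $t$.
\end{assumption}

Let $g_0,\dots,g_n\in C([0,T],\Rb)$ be linearly independent and set $p=(n+1)K$. For $a=(a_0,\dots,a_n)\in\Rb^p$, let $\Lc a=\sum_k a_kg_k$. The loss involves a truncation $\h:\Rb^K\to\Rb^K$ and a penalty $H:\Rb^p\to[0,\infty)$.

\begin{assumption}\label{ass:hH}
The map $\h$ is $C^2$ and is bounded together with its first and second derivatives. The function $H$ is $C^1$, its gradient is Lipschitz, and $H(a)\to\infty$ as $|a|\to\infty$.
\end{assumption}

Put $\gamma^a=\h\circ\Lc a$, and let $Z^a$ solve the Lipschitz SDE
\begin{equation}\label{eq:Z}
\dd Z^a_t=\gamma^a(t)\,\sigma(t,Z^a_t)\,\dd\bW_t,\qquad Z^a_0=\xi .
\end{equation}
The residual and the loss are
\[
r^a(t)=\Eb[\varphi(Z^a_t)]-\gamma^a(t),\qquad G(a)=\|r^a\|^2+H(a).
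\]

\begin{remark}
The analysis in \cite{AAPR} is carried out for bounded $\alpha,\beta,\varphi$, and the maps $\h,H$ there also satisfy
\begin{equation}\label{eq:inactive}
\h(x)=x\ \text{ if }|x|<\|\varphi\|_\infty,\qquad H(a)=0\ \text{ if }\|\Lc a\|_\infty<\|\varphi\|_\infty .
\end{equation}
Our positive results need neither restriction, and the counterexample respects both. The displayed formula \cite[(16)]{AAPR} for $\h$ is not smooth if read literally. Assumption \ref{ass:hH} records the regularity of $\h$ that is used in \cite[Appendix B]{AAPR}. The counterexample holds under either reading.
\end{remark}

\section{Stochastic gradient descent}\label{sec:sgd}

\subsection{Algorithm}

The tangent process $Y^a$ takes values in $\Rb^{d\times p}$ and is defined by the linear equations
\begin{equation}\label{eq:Y}
\dd(Y^a_tb)=\Big(\big(\nabla_a\gamma^a(t)b\big)\sigma(t,Z^a_t)+\gamma^a(t)\nabla_x\sigma(t,Z^a_t)\,Y^a_tb\Big)\dd\bW_t,\qquad Y^a_0=0,\quad b\in\Rb^p.
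\end{equation}
Let $(\tilde Z^a,\tilde Y^a)$ solve \eqref{eq:Z}--\eqref{eq:Y} with an independent copy $(\tilde\xi,\tilde W)$ of $(\xi,W)$, and set
\begin{equation}\label{eq:v}
v(a)=2\int_0^T\big(\nabla\varphi(\tilde Z^a_t)\tilde Y^a_t-\nabla_a\gamma^a(t)\big)^{\!\top}\big(\varphi(Z^a_t)-\gamma^a(t)\big)\,\dd t .
\end{equation}
Fix a deterministic $\ba_0\in\Rb^p$ and deterministic learning rates with
\begin{equation}\label{eq:RM}
\eta_m>0,\qquad\sum_m\eta_m=\infty,\qquad\sum_m\eta_m^2<\infty .
\end{equation}
Algorithm 1 of \cite{AAPR} is the recursion
\begin{equation}\label{eq:sgd}
\ba_{m+1}=\ba_m-\eta_m\bv_{m+1},\qquad\bv_{m+1}=v_{m+1}(\ba_m)+\nabla H(\ba_m).
\end{equation}
Here $v_{m+1}$ is \eqref{eq:v} computed from a fresh sample of $(\xi,W,\tilde\xi,\tilde W)$, independent of the $\sigma$-field $\Fc_m$ generated by the first $m$ samples. Thus the conditional law of $v_{m+1}(\ba_m)$ given $\Fc_m$ is the law of $v(a)$ at $a=\ba_m$.

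\subsection{Convergence to the stationary set}

The following is the corrected form of \cite[Theorem 3.2]{AAPR}.

\begin{theorem}\label{th:main}
Let Assumptions \ref{ass:coef} and \ref{ass:hH} and condition \eqref{eq:RM} hold. Then $G$ is differentiable with Lipschitz gradient, and almost surely:
\begin{itemize}
\item[(i)] the sequence $(\ba_m)$ is bounded, and $G(\ba_m)$ converges;
\item[(ii)] every cluster point of $(\ba_m)$ is a stationary point of $G$, so that $\nabla G(\ba_m)\to0$;
\item[(iii)] the set $\Ac$ of cluster points is non-empty, compact and connected.
\end{itemize}
\end{theorem}

We use two intermediate results, proved in Appendix \ref{app:proofs}. The first contains all that we need about the SDE.

\begin{proposition}\label{prop:G}
Under Assumptions \ref{ass:coef} and \ref{ass:hH}, $G$ is differentiable with Lipschitz gradient, and
\[
\nabla G(a)=\Eb[v(a)]+\nabla H(a),\qquad S:=\sup_a\Eb|v(a)|^2<\infty .
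\]
\end{proposition}

The second is the usual supermartingale estimate, stated for any function that decreases along $-\nabla G$ at least half as fast as $G$ does.

\begin{proposition}\label{prop:lyap}
Under the assumptions of Theorem \ref{th:main}, let $\Phi:\Rb^p\to[0,\infty)$ have a Lipschitz gradient and satisfy $\langle\nabla\Phi,\nabla G\rangle\ge\frac12|\nabla G|^2$. Then, almost surely, $\Phi(\ba_m)$ has a finite limit and $\sum_m\eta_m|\nabla G(\ba_m)|^2<\infty$.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{th:main}]
The regularity of $G$ is in Proposition \ref{prop:G}.

(i) Proposition \ref{prop:lyap} with $\Phi=G$ shows that $G(\ba_m)$ converges. Since $G\ge H$ is coercive, $(\ba_m)$ is bounded.

(ii) Let $B$ be an open ball whose closure lies in the open set $\{\nabla G\ne0\}$. Take a smooth function $\chi$ that is positive on $B$ and zero elsewhere. As $|\nabla G|$ is bounded away from zero on $B$, we can scale $\chi$ so that
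\[
|\nabla\chi|\le\tfrac12|\nabla G|\quad\text{and}\quad\chi\le|\nabla G|^2\qquad\text{on }\Rb^p .
\]
By the first inequality, Proposition \ref{prop:lyap} applies to $G+\chi$, so $\chi(\ba_m)$ converges almost surely. By the second, $\sum_m\eta_m\chi(\ba_m)<\infty$. Since $\sum_m\eta_m=\infty$, the limit is zero. Thus almost surely $B$ contains no cluster point. Countably many such balls cover $\{\nabla G\neq0\}$.

(iii) By (i), $\Ac$ is non-empty and compact. We have $\Eb\sum_m\eta_m^2|\bv_{m+1}-\nabla G(\ba_m)|^2\le S\sum_m\eta_m^2<\infty$, so (ii) gives $\ba_{m+1}-\ba_m\to0$ almost surely. Connectedness follows by Ostrowski's classical argument. If $\Ac$ were the union of two non-empty compact sets at distance $3\varepsilon>0$, the sequence would eventually stay within $\varepsilon$ of their union and take steps shorter than $\varepsilon$. It could not then accumulate at both.
\end{proof}

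\begin{remark}
Only the conditional mean and a bound on the conditional variance of $\bv_{m+1}$ are used. The theorem therefore also holds for the mini-batch version \cite[Algorithm 2]{AAPR}. The extension to coefficients of linear growth, proved here for a given bounded truncation $\h$, was anticipated in \cite[Remark 3.5]{AAPR}.
\end{remark}

\subsection{Convergence to a single point}

Let $\Oc$ be the interior of $\{a:\gamma^a=\Lc a,\ H(a)=0\}$. This is the region where truncation and penalty are inactive.

\begin{corollary}\label{cor:point}
Let the assumptions of Theorem \ref{th:main} hold.
\begin{itemize}
\item[(a)] If the stationary set of $G$ is totally disconnected, for instance countable, then \eqref{eq:claim} holds.
\item[(b)] Fix $\lambda>0$. For Lebesgue-almost every $c\in\Rb^p$, \eqref{eq:claim} holds when $H$ is replaced by $H+\frac\lambda2|\cdot-c|^2$, both in $G$ and in \eqref{eq:sgd}.
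\item[(c)] There is $\varepsilon_0>0$, depending only on $T,R,\|\h\|_\infty,\Eb|\xi|^2,d,q,K$, for which the following holds almost surely. If $(\ba_m)$ has a cluster point $a\in\Oc$ with $G(a)<\varepsilon_0$, then $\ba_m\to a$, and $a$ is the unique minimizer of $G$ on $\Oc$.
\end{itemize}
\end{corollary}

The proof is in Appendix \ref{app:cor}. Part (a) is a standard consequence of connectedness (compare \cite{DK}). Part (b) uses the familiar device of a generic tilt; see \cite{Schechtman,ADS} for other uses in stochastic optimization. Part (c) is the small-residual argument of nonlinear least squares. Here the Volterra structure of the residual makes the threshold independent of $n$ and of the basis.

\section{A counterexample}\label{sec:counter}

\begin{theorem}\label{th:counter}
Let $T>0$ and $n\ge1$, let $g_0,\dots,g_n$ be a basis of the polynomials of degree at most $n$, and let $(\eta_m)$ satisfy \eqref{eq:RM}. Take $K=q=1$, $d=n+2$, $\xi=0$ and $\beta=0$. There exist $C^\infty$ maps $\alpha,\varphi$, bounded with all their derivatives, and a non-empty open set $\mathcal U\subset\Rb^{n+1}$ with the following property. For all $\h,H$ satisfying \eqref{eq:inactive} and all $\ba_0\in\mathcal U$, the sequence \eqref{eq:sgd} is deterministic and does not converge.
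\end{theorem}

This covers the penalty of \cite[Example 2.18]{AAPR}, and also the choice $\h=\mathrm{id}$, $H=0$ made in the experiments of \cite{AAPR}. We first describe the landscape, a spiral valley of the type in \cite{PdM,AMA,BL}. In polar coordinates $(\varrho,\theta)$ on $\Rb^2$, set $u=1/(\varrho-1)$ and
\[
f=\exp\big(-u-2\cos(u-\theta)\big)\quad\text{for }\varrho>1,\qquad f=0\quad\text{for }\varrho\le1 .
\]
As $\varrho\downarrow1$, each derivative of $f$ is $O(u^ke^{-u})$ for some $k$, so $f$ is $C^\infty$. On $\{\varrho\ge2\}$, the function $u$ and the derivatives of $u$ and $\theta$ are bounded. Hence $\nabla f$ has a finite Lipschitz constant $L_f$ on $\Rb^2$.

\begin{lemma}\label{lem:hat}
Let $0<\mu_m\le1/L_f$, $\sum_m\mu_m=\infty$ and $1<|x_0|<6/5$. Then the sequence $x_{m+1}=x_m-\mu_m\nabla f(x_m)$ stays in $\{|x|<2\}$ and does not converge.
\end{lemma}

\begin{proof}
For $0\le\mu\le1/L_f$ we have
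\[
\frac{\dd}{\dd\mu}f\big(x-\mu\nabla f(x)\big)\le-(1-\mu L_f)|\nabla f(x)|^2\le0 .
\]
So $f$ is non-increasing along the polygonal path through $x_0,x_1,\dots$. Since $f(x_0)<e^{-3}$ and $f\ge e^{-3}$ on $\{\varrho\ge2\}$, the path stays in $\{\varrho<2\}$.

Suppose that $x_m\to x_\infty$. Then $\nabla f(x_\infty)=0$, for otherwise $\langle x_m,\nabla f(x_\infty)\rangle\to-\infty$. On $\{\varrho>1\}$ we have $(\partial_u+\partial_\theta)\log f=-1$, so $|x_\infty|\le1$. The path, completed by $x_\infty$, is a continuous curve on a compact interval. Follow it until it first meets the unit circle. As that time approaches, a continuous determination of $\theta$ has a finite limit, while $w=u-\theta$ is continuous and tends to $+\infty$.

For large $k$, let $t_k$ be the first time at which $w=k\pi$. These times increase to the hitting time. Between $t_{2k}$ and $t_{2k+1}$, the quantity
\[
-\log f=\theta+w+2\cos w
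\]
changes by $\pi-4+o(1)$, which is negative for large $k$. This contradicts the monotonicity of $f$ along the path.
\end{proof}

We now realize $f$ as a loss. The equation stores the parameter $a$ in its state during $[0,T/2]$, and produces a residual of prescribed size during $[T/2,T]$.

\begin{proof}[Proof of Theorem \ref{th:counter}]
Choose $a^*$ so that $\Lc a^*$ is a constant, large enough that $\Lc a\ge1$ on $[0,T]$ for all $a$ in the ball $D=\{|a-a^*|\le3\}$. Let $P:\Rb^{n+1}\to\Rb^2$ be the projection on the first two coordinates, and put
\[
f_*(a)=\frac{f(P(a-a^*))}{L_f\sup_m\eta_m},\qquad s(a)=\big(c+f_*(a)-\|\Lc a\|^2\big)^{1/2},
\]
where the constant $c$ makes the radicand positive on $D$. Take $\zeta\in C_c^\infty(\Rb^{n+1})$ equal to $1$ on $D$ and supported in the open set where the radicand and $\min_t(\Lc a)(t)$ are positive.

The $g_j$ are linearly independent on $(0,T/2)$, so there are $\psi_0,\dots,\psi_n\in C_c^\infty(0,T/2)$ with $(\psi_i,g_j)_T=\delta_{ij}$. Let $\omega$ be the $(n+1)$-th derivative of a non-zero function in $C_c^\infty(T/2,T)$, scaled so that $\|\omega\|=1$. Integration by parts gives $(\omega,g_j)_T=0$ for all $j$. For a state $(x,y)\in\Rb^{n+1}\times\Rb$, define
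\[
\alpha(t,x,y)=\Big(\psi_0(t),\dots,\psi_n(t),\ \frac{\zeta(x)s(x)\omega'(t)}{(\Lc x)(t)}\Big),\qquad\varphi(x,y)=\varphi_0(y).
\]
The last entry of $\alpha$ is zero off the support of $\zeta$. The function $\varphi_0\in C_c^\infty(\Rb)$ is the identity on $[-M,M]$, where $M>\sup_{a\in D}\big(\|\Lc a\|_\infty+s(a)\|\omega\|_\infty\big)$. Both maps are smooth and bounded with all their derivatives.

Let $a\in D$. Since $\|\varphi\|_\infty\ge M$, condition \eqref{eq:inactive} gives $\gamma^a=\Lc a$ and $H(a)=0$. Equation \eqref{eq:Z} is an ODE, and its solution $(x_t,y_t)$ satisfies $x_t=a$ for $t\ge T/2$ by the choice of the $\psi_i$. As $\omega$ vanishes on $[0,T/2]$, it follows that $y_t=s(a)\omega(t)$ for all $t$. By orthogonality,
\[
G(a)=\|s(a)\omega-\Lc a\|^2=s(a)^2+\|\Lc a\|^2=c+f_*(a),\qquad a\in D .
\]

In the interior of $D$, the vector $v(a)$ is deterministic and is the same for all $\h,H$ satisfying \eqref{eq:inactive}. Proposition \ref{prop:G}, applied to one such pair that also satisfies Assumption \ref{ass:hH}, gives $v=\nabla f_*$ there. Set
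\[
\mathcal U=\{a:\ |a-a^*|<2,\ 1<|P(a-a^*)|<6/5\}
\]
and let $\ba_0\in\mathcal U$. As long as $\ba_m$ is in the interior of $D$, the vector $P(\ba_m-a^*)$ follows the recursion of Lemma \ref{lem:hat} with $\mu_m=\eta_m/(L_f\sup_k\eta_k)$, and the other coordinates do not move. By induction, $|\ba_m-a^*|<\sqrt8<3$ for all $m$. By the lemma, $(\ba_m)$ does not converge.
\end{proof}

\begin{remark}[The faulty step]\label{rem:gap}
In \cite{AAPR}, the existence of $\ba_\infty$ is taken from \cite[Theorem 1]{PZ} and an accompanying remark. That theorem asserts that, almost surely, SGD exits any given ball only finitely often. Its proof shows, for each $\varepsilon>0$, that only finitely many exits overshoot the boundary by $\varepsilon$ or more, and then lets $\varepsilon\downarrow0$. This does not exclude infinitely many exits with overshoots tending to zero. The sequence of Lemma \ref{lem:hat} has two distinct cluster points, so it does exit a small ball around one of them infinitely often.
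\end{remark}

\appendix

\section{An SDE stability estimate}

\begin{lemma}\label{lem:gronwall}
Let $\nu\in\{2,4\}$ and $U_t=\int_0^t\Theta_s\,\dd\bW_s$, where $\Theta$ and $\rho\ge0$ are progressively measurable and $|\Theta_s|\le\kappa(|U_s|+\rho_s)$. Then
\[
\|U_t\|_{L^\nu}^2\le C\int_0^t\|\rho_s\|_{L^\nu}^2\,\dd s,\qquad t\le T,
\]
where $C$ depends only on $\kappa$, $T$ and the dimensions.
\end{lemma}

\begin{proof}
Let $\tau$ be the first time at which $|U|$ reaches $N$. The Burkholder--Davis--Gundy, Cauchy--Schwarz and Minkowski inequalities give
\[
\|U_{t\wedge\tau}\|_{L^\nu}^2\le C\Big\|\int_0^{t\wedge\tau}|\Theta_s|^2\dd s\Big\|_{L^{\nu/2}}\le C\int_0^t\big(\|U_{s\wedge\tau}\|_{L^\nu}^2+\|\rho_s\|_{L^\nu}^2\big)\dd s .
\]
Apply Gronwall's lemma, and let $N\to\infty$ using Fatou's lemma.
\end{proof}

\section{Proofs}\label{app:proofs}

\subsection{Proof of Proposition \ref{prop:G}}

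Fix $a,b\in\Rb^p$. Write $\gamma,Z,Y$ for $\gamma^a,Z^a,Y^a$, suppress the time argument of $\sigma$, and set
\[
\delta=\gamma^{a+b}-\gamma,\qquad\ell=(\nabla_a\gamma^a)b,\qquad\Delta=Z^{a+b}-Z,\qquad Q=\Delta-Yb .
\]
All constants below are independent of $a$, $b$ and $t$.

\emph{Step 1: the remainder of the SDE.} In this step we condition on $\xi=x$ and put $\Lambda=1+|x|$. The constants do not depend on $x$. Lemma \ref{lem:gronwall}, applied to $Z-x$ with $\rho=\Lambda$ and then to the columns of $Y$ with $\rho=1+|Z|$, gives
\begin{equation}\label{eq:moments}
\|Z_t\|_{L^4}\le C\Lambda,\qquad\|Y_t\|_{L^4}\le C\Lambda .
\end{equation}
The integrand of $\Delta$ is $\gamma^{a+b}[\sigma(Z+\Delta)-\sigma(Z)]+\delta\sigma(Z)$. The lemma with $\rho=|\delta|(1+|Z|)$ gives
\[
\|\Delta_t\|_{L^4}^2\le C\Lambda^2\int_0^t|\delta(s)|^2\dd s .
\]
The integrand of $Q$ is
\[
\gamma\nabla\sigma(Z)Q+\gamma\big[\sigma(Z+\Delta)-\sigma(Z)-\nabla\sigma(Z)\Delta\big]+\delta\big[\sigma(Z+\Delta)-\sigma(Z)\big]+(\delta-\ell)\sigma(Z).
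\]
The lemma with $\nu=2$ and $\rho=|\Delta|^2+|\delta||\Delta|+|\delta-\ell|(1+|Z|)$ gives
\[
\|Q_t\|_{L^2}\le C\Lambda^2\big(\|\delta\|^2+\|\delta-\ell\|\big).
\]

\emph{Step 2: the remainder of the residual.} Let $J^a(t)=\Eb[\nabla\varphi(Z_t)Y_t]-\nabla_a\gamma^a(t)$. By Assumption \ref{ass:coef},
\[
|\varphi(Z+\Delta)-\varphi(Z)|\le C|\Delta|,\qquad|\varphi(Z+\Delta)-\varphi(Z)-\nabla\varphi(Z)Yb|\le C(|\Delta|^2+|Q|).
\]
Take expectations, use Step 1, and integrate over the law of $\xi\in L^2$. This yields
\begin{align}
|r^{a+b}(t)-r^a(t)+\delta(t)|^2&\le C_0\int_0^t|\delta(s)|^2\dd s,\label{eq:first}\\
\|r^{a+b}-r^a-J^ab\|&\le C_0\big(\|\delta\|^2+\|\delta-\ell\|\big).\label{eq:second}
\end{align}
The constant in the bound for $Y$ in \eqref{eq:moments} does not enter these estimates. Hence $C_0>0$ depends only on $T,R,\|\h\|_\infty,\Eb|\xi|^2,d,q,K$.

\emph{Step 3: the remainder of the loss.} The two factors in \eqref{eq:v} are independent. By \eqref{eq:moments} and $\xi\in L^2$, both are bounded in $L^2$, uniformly in $a$ and $t$. Therefore
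\[
S<\infty,\qquad\|r^a\|\le C,\qquad\langle\Eb[v(a)],b\rangle=2(r^a,J^ab)_T .
\]
Expanding the square,
\begin{equation}\label{eq:square}
\|r^{a+b}\|^2-\|r^a\|^2-\langle\Eb[v(a)],b\rangle=\|r^{a+b}-r^a\|^2+2\big(r^a,\,r^{a+b}-r^a-J^ab\big)_T .
\end{equation}
Assumption \ref{ass:hH} gives $|\delta|\le C|b|$ and $|\delta-\ell|\le C|b|^2$. Put $V=\Eb[v]+\nabla H$ and $E(a,b)=G(a+b)-G(a)-\langle V(a),b\rangle$. By \eqref{eq:first}--\eqref{eq:square} and the Lipschitz continuity of $\nabla H$,
\[
|E(a,b)|\le C|b|^2 .
\]
So $G$ is differentiable and $\nabla G=V$. Finally,
\[
\langle V(a+b)-V(a),b'\rangle=E(a,b+b')-E(a,b)-E(a+b,b').
\]
Taking the supremum over $|b'|=|b|$ gives $|V(a+b)-V(a)|\le6C|b|$.\qed

\subsection{Proof of Proposition \ref{prop:lyap}}

By Proposition \ref{prop:G},
\[
\Eb[\bv_{m+1}\mid\Fc_m]=\nabla G(\ba_m),\qquad\Eb[|\bv_{m+1}|^2\mid\Fc_m]\le|\nabla G(\ba_m)|^2+S .
\]
Since $\nabla G$ grows at most linearly, $\ba_m\in L^2$ by induction, so $\Phi(\ba_m)$ is integrable. If $L$ is a Lipschitz constant of $\nabla\Phi$, Taylor's formula gives
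\[
\Eb[\Phi(\ba_{m+1})\mid\Fc_m]\le\Phi(\ba_m)-\frac{\eta_m}2(1-L\eta_m)|\nabla G(\ba_m)|^2+\frac{LS}2\eta_m^2 .
\]
Choose $m_0$ such that $L\eta_m\le\frac12$ for all $m\ge m_0$. Then
\[
\Phi(\ba_m)+\frac14\sum_{k=m_0}^{m-1}\eta_k|\nabla G(\ba_k)|^2+\frac{LS}2\sum_{k\ge m}\eta_k^2,\qquad m\ge m_0,
\]
is a non-negative supermartingale, and so has a finite limit almost surely. The middle term is then bounded and non-decreasing, hence convergent. The last term tends to zero, so the first converges as well.\qed

\subsection{Proof of Corollary \ref{cor:point}}\label{app:cor}

(a) By Theorem \ref{th:main}, $\Ac$ is a non-empty connected subset of the stationary set, hence a single point. A bounded sequence with one cluster point converges.

(b) The new penalty satisfies Assumption \ref{ass:hH}. The new stationary set is $\Gamma^{-1}(c)$, where $\Gamma(a)=a+\lambda^{-1}\nabla G(a)$ and $G$ is the original loss. The area formula \cite[Section 3.3]{EG} states that, for a Lipschitz map $\Gamma:\Rb^p\to\Rb^p$ and a ball $B$,
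\[
\int_{\Rb^p}\#\big(B\cap\Gamma^{-1}(c)\big)\,\dd c=\int_B|\det\nabla\Gamma(a)|\,\dd a .
\]
The right-hand side is finite. So $\Gamma^{-1}(c)$ is countable for almost every $c$, and (a) applies.

(c) Let $a\in\Oc$ be a cluster point, hence stationary, and let $a+b\in\Oc$ with $b\ne0$. Then $\delta=\ell=\Lc b\neq0$ and $\Eb[v(a)]=0$. By \eqref{eq:first},
\[
|\delta(t)|^2\le2|r^{a+b}(t)-r^a(t)|^2+2C_0\int_0^t|\delta(s)|^2\dd s ,
\]
so Gronwall's lemma gives $\|\delta\|^2\le2e^{2C_0T}\|r^{a+b}-r^a\|^2$. With \eqref{eq:second} and \eqref{eq:square}, this yields
\[
G(a+b)-G(a)\ge\Big(\tfrac12e^{-2C_0T}-2C_0\sqrt{G(a)}\Big)\|\Lc b\|^2 .
\]
The right-hand side is positive if $G(a)<\varepsilon_0:=e^{-4C_0T}/(16C_0^2)$. In that case $a$ is the unique minimizer of $G$ on $\Oc$. By Theorem \ref{th:main}(i), $G$ is constant on $\Ac$, so $\Ac\cap\Oc=\{a\}$. As $\Oc$ is open and $\Ac$ is connected, $\Ac=\{a\}$.\qed

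\begin{thebibliography}{99}
\small
\bibitem{AMA} P.-A. Absil, R. Mahony and B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. \emph{SIAM J. Optim.} 16 (2005), 531--547.
\bibitem{AAPR} A. Agarwal, A. Amato, S. Pagliarani and G. dos Reis. Numerical approximation of McKean-Vlasov SDEs via stochastic gradient descent. arXiv:2310.13579, 2023. Numbering refers to the version dated January 2026.
\bibitem{ADS} F. Areces, J. C. Duchi and M. Sommers. Random tilts to find stationary points in stochastic convex optimization. arXiv:2609.17798, 2026.
\bibitem{BT} D. P. Bertsekas and J. N. Tsitsiklis. Gradient convergence in gradient methods with errors. \emph{SIAM J. Optim.} 10 (2000), 627--642.
\bibitem{BL} M. Besan\c{c}on and T. Q. Le. On the iterate convergence of AdaGrad for generalized smooth convex optimization. arXiv:2608.00482, 2026.
\bibitem{Curry} H. B. Curry. The method of steepest descent for non-linear minimization problems. \emph{Quart. Appl. Math.} 2 (1944), 258--261.
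\bibitem{DK} S. Dereich and S. Kassing. Convergence of stochastic gradient descent schemes for {\L}ojasiewicz-landscapes. arXiv:2102.09385, 2021.
\bibitem{EG} L. C. Evans and R. F. Gariepy. \emph{Measure Theory and Fine Properties of Functions}. CRC Press, 1992.
\bibitem{Krylov} N. V. Krylov. \emph{Controlled Diffusion Processes}. Springer, 1980.
\bibitem{LM} X. Li and A. Milzarek. A unified convergence theorem for stochastic optimization methods. arXiv:2206.03907, 2022.
\bibitem{Orabona} F. Orabona. Almost sure convergence of SGD on smooth non-convex functions. Blog post, parameterfree.com, 2020.
\bibitem{PdM} J. Palis and W. de Melo. \emph{Geometric Theory of Dynamical Systems}. Springer, 1982.
\bibitem{PZ} V. Patel and S. Zhang. Stochastic gradient descent on nonconvex functions with general noise models. arXiv:2104.00423, 2021.
\bibitem{RS} H. Robbins and D. Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In \emph{Optimizing Methods in Statistics}, Academic Press, 1971, 233--257.
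\bibitem{Schechtman} S. Schechtman. Stochastic subgradient descent on a generic definable function converges to a minimizer. arXiv:2109.02455, 2021.
\end{thebibliography}

\end{document}
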